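# Tight Bounds on the Truncation Bias of Off-Policy Natural Actor-Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case loss caused by truncating importance sampling ratios in the off-policy natural actor-critic algorithm of Khodadadian, Chen and Maguluri. Let $H$ be the effective horizon, $\beta$ the actor stepsize, and $\delta$ the largest probability mass that truncation can remove. Their bound on the loss is $4\delta H^4$. We show that its true order is
$$\min\{H,\ \delta H^2+\min(\beta\delta^2H^5,\ \delta H^3)\},$$
and we find the exact constant as $\beta\to0$. The upper bound covers the last iterate. The lower bound holds at every iterate, on MDPs with three actions and at most twelve states. At large stepsizes, the loss $\delta H^3$ is incurred by every rule that lowers the ratios to the truncation level or below while remaining exact on-policy. A uniformly less accurate critic avoids it.

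## 1. Introduction

In many applications of Reinforcement Learning (RL), a good policy must be learned from data collected under a different policy. Off-policy actor-critic methods correct for this mismatch in the critic, usually by Importance Sampling (IS). The IS ratios are commonly truncated to limit the variance. The critic then converges to the wrong $Q$-function, and the actor inherits an error that more data cannot remove.

*The truncation bias.* Khodadadian, Chen and Maguluri [1] quantified this error for the natural actor-critic (NAC) algorithm with their $Q$-trace critic. Let $\gamma$ be the discount factor, $\pi_b$ the behavior policy, and $\bar\rho$ the truncation level. Put
$$H=\frac1{1-\gamma},\qquad \delta=\max\Big(0,\,1-\bar\rho\min_{s,a}\pi_b(a|s)\Big).$$
Their performance bound has four terms. Three can be made arbitrarily small by using more samples. The fourth, the truncation bias, is $4\delta H^4$. This paper asks how far that term can be lowered.

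Standard lower bounds for approximate policy iteration do not answer the question, because they let an adversary choose the critic's error in each iteration. The truncation error is a fixed function of the current policy. A hard example must make the algorithm generate its own harmful sequence of errors.

**Table 1.** Bounds on the truncation bias, omitting the trivial cap $H$.

| Source | Bias | Output | Matching lower bound |
|---|---|---|---|
| [1] | $4\delta H^4$ | best or random iterate | no |
| [7], with the critic bias of [4] ¹ | $O(\delta H^4)$ | last iterate, adaptive stepsizes | no |
| Method of [11, 12] ¹ | $O(\delta H^2+\beta H^3)$ | random iterate | no |
| This paper | $\Theta(\delta H^2+\min(\beta\delta^2H^5,\delta H^3))$ | best, random or last iterate | yes |

¹ These rows record what the cited analyses give when applied to $Q$-trace. They are not stated in those papers.

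### 1.1. Main Contributions

*A Sharper Bound, Valid for the Last Iterate.* We lower the truncation bias by a factor of order $H$ for every stepsize, and by a factor of order $H^2$ when $\beta\le1/(\delta H^3)$. The bound applies to the last iterate, a case left open in [1].

*A Matching Lower Bound for Every Stepsize.* The new bound is tight up to an absolute constant, jointly in $H$, $\delta$ and $\beta$. Truncation can sustain an oscillation, and a discrete-time actor that follows this oscillation loses enough to overlook a better action forever.

*A Lower Bound Beyond Truncation.* Smoothing the truncation does not help at large stepsizes, as long as the critic stays exact on-policy and never inflates a ratio. Multiplying all ratios by $1-\delta$ gives a less accurate critic, yet its worst-case bias is smaller by a factor of up to order $H$.

### 1.2. Related Work

*Truncated IS.* $Q$-trace builds on V-trace [2] and Retrace [3]. General weights, and the bias of the resulting critic, are analyzed in [4]. Li, Lu and Gao [5] show that truncation is nearly optimal among bounded weights for the bias of a single gradient estimate. Our results concern the policy produced by the whole actor-critic loop.

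*Inexact natural policy gradient.* The actor analysis in [1] follows [6]. Later last-iterate guarantees cover adaptive stepsizes [7], single-loop methods with untruncated critics [8], and generative models [9]. In the average-reward bounds of [10], the error floor does not depend on the stepsize. We know of no earlier matching bounds for the truncation bias.

*Ideas used in this paper.* State-by-state regret analysis goes back to [11], and reading a pessimistic critic as exact for modified rewards is used in [12]. Our last-iterate argument combines the averaging viewpoint of [13] with the nonnegativity of the regret of exponential weights [14]. The cost of lowering the discount factor is classical [15]. Self-loops amplify errors in the policy iteration example of [16, Section 6.2]. Periodic orbits of multiplicative weights appear in [17]. Our slow oscillator is a Lotka–Volterra system, which we study with Volterra's Lyapunov function [18].

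Section 2 states the results, Section 3 outlines the proofs, and Section 4 concludes. The appendices contain the complete proofs.

## 2. Off-Policy Natural Actor-Critic: Algorithm and Tight Bounds

### 2.1. Background on Reinforcement Learning

Consider a Markov Decision Process (MDP) with finite state and action sets $\mathcal S$ and $\mathcal A$, rewards $R(s,a)\in[0,1]$, and transition kernel $P$. The value functions of a policy $\pi$ are $V^\pi$ and $Q^\pi$, and $V^*$ is the optimal value. Write
$$(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s'),\qquad \langle\pi,q\rangle(s)=\sum_a\pi(a|s)q(s,a).$$
Let $R^\pi$ and $P^\pi$ be the reward vector and state transition matrix under $\pi$. Inequalities between vectors, and KL divergences between policies, are taken state by state.

### 2.2. The Algorithm

Fix a positive behavior policy $\pi_b$ and truncation levels $\bar\rho\ge\bar c\ge1$.

> **Algorithm 1** (Off-policy NAC [1]). For $t=0,\dots,T-1$:
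>
> *Critic.* Starting from $Q=0$, perform $K$ updates on the next segment of a single trajectory of $\pi_b$. Update $k$ adds to $Q(S_k,A_k)$ the quantity
> $$\alpha\sum_{i=k}^{k+n-1}\gamma^{i-k}\prod_{j=k+1}^ic_j\,\big[R(S_i,A_i)+\gamma\rho_{i+1}Q(S_{i+1},A_{i+1})-Q(S_i,A_i)\big].$$
> Here $c_j$ and $\rho_j$ equal $\pi_t(A_j|S_j)/\pi_b(A_j|S_j)$ truncated at $\bar c$ and $\bar\rho$, respectively. Call the result $Q_{t+1}$.
>
> *Actor.* Set $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(\beta Q_{t+1}(s,a))$.

For a target policy $\pi$, the critic estimates $Q^{\bar\rho,\pi}$, the unique solution $q$ of
$$q=R+\gamma Pv,\qquad v=\langle w_\pi,q\rangle,\qquad w_\pi=\min(\pi,\bar\rho\pi_b).\tag{1}$$
Since $\bar\rho\pi_b\ge1-\delta$, we have
$$(1-\delta)\pi\le w_\pi\le\pi.\tag{2}$$

**Assumption 2.1.** The state chain under $\pi_b$ is irreducible and aperiodic.

We use one result from [1] (Theorem 2.1 and Appendix B.2). Under Assumption 2.1, for sufficiently small $\alpha$ and $K\ge\tau_\alpha+n+1$,
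$$\mathbb E\|Q_{t+1}-Q^{\bar\rho,\pi_t}\|_\infty\le \epsilon_{\rm c}:=C_1(1-C_2\alpha)^{(K-\tau_\alpha-n-1)/2}+C_3\sqrt{\alpha(\tau_\alpha+n+1)}.\tag{3}$$
Here $\tau_\alpha=O(\log(1/\alpha))$ is the mixing time to accuracy $\alpha$. The positive constants $C_i$ depend only on the MDP, $\pi_b$, $n$, $\bar c$ and $\bar\rho$.

The *exact iteration* is Algorithm 1 with $Q_{t+1}=Q^{\bar\rho,\pi_t}$. It is defined even without Assumption 2.1.

We call a positive initial policy $\pi_0$ *admissible* if $\mathrm{KL}(\pi^*\|\pi_0)\le\log|\mathcal A|$ for some optimal policy $\pi^*$. The uniform policy is admissible. Admissibility is the only property of $\pi_0$ used in the proofs of [1].

### 2.3. Finite-Sample Convergence Guarantees

Define
$$\gamma'=\gamma(1-\delta),\qquad H'=\frac1{1-\gamma'},\qquad \Delta=\delta H^2,\qquad D=H-H'=\frac{\gamma\Delta}{1+\gamma\delta H}.$$

**Theorem 2.1.** *Let $\pi_0$ be admissible. On every sample path, for every $T\ge1$ and at every state, both $V^*-V^{\pi_T}$ and $V^*-\frac1T\sum_{t<T}V^{\pi_t}$ are at most*
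$$\underbrace{D}_{\text{static bias}}+\underbrace{\min(2\beta\delta^2H^5,\ \delta H^3)}_{\text{dynamic bias}}+\underbrace{\frac{H\log|\mathcal A|}{\beta T}+\frac{H^2}T}_{\text{actor error}}+\underbrace{\frac{6H^2}T\sum_{t<T}\|Q_{t+1}-Q^{\bar\rho,\pi_t}\|_\infty}_{\text{critic error}}.$$
*Under the conditions of (3), the last term has expectation at most $6H^2\epsilon_{\rm c}$.*

The last two terms agree, up to a numerical factor, with those obtained in the proof in [1]. The first two replace $4\delta H^4$.

*Static Bias.* Truncation acts like termination with probability at most $\delta$ per step. The term $D$ is the resulting loss of horizon.

*Dynamic Bias.* The termination probability varies with the policy, and the actor reacts one iteration late. This term is dominated by the static bias when $\beta\lesssim1/(\delta H^3)$. It saturates when $\beta\gtrsim1/(\delta H^2)$.

### 2.4. Matching Lower Bounds

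All our examples have three actions, a uniform behavior policy, and $\bar\rho=3(1-\delta)$. The requirement $\bar\rho\ge1$ then reads $\delta\le2/3$. Let
$$\mathcal B=\min\{H,\ \delta H^2+\min(\beta\delta^2H^5,\ \delta H^3)\}.$$

**Theorem 2.2.** *There is an absolute constant $c>0$ such that the following hold for all $\gamma\in[1/2,1)$, $\delta\in(0,2/3]$ and $\beta>0$.*

1. *There are an MDP with at most twelve states, an admissible $\pi_0$, and a state $s_0$ for which the exact iteration satisfies*
$$V^*(s_0)-V^{\pi_t}(s_0)\ge c\,\mathcal B\qquad\text{for all }t\ge0.$$
2. *In (1), $\pi_0$ can be taken uniform if $\beta\le1/(\delta H^3)$ or $\beta\ge20\log(8/\delta)$.*
3. *For every $D'<D$, there is a four-state MDP on which the exact iteration from the uniform policy has $\liminf_t\,[V^*(s_0)-V^{\pi_t}(s_0)]\ge D'$.*

Thus the worst-case asymptotic loss is $\Theta(\mathcal B)$, and it tends to exactly $D$ as $\beta\to0$. Part (2) covers every stepsize when $20\,\delta H^3\log(8/\delta)\le1$. Up to a logarithmic factor, this is the whole range in which $4\delta H^4$ is below the trivial bound $H$.

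The lower bound carries over to the sampled algorithm on ergodic MDPs.

**Corollary 2.2.1.** *For $\gamma,\delta,\beta$ as above and every $T$, there are an MDP with at most twelve states satisfying Assumption 2.1 and an admissible $\pi_0$ such that, whenever $\epsilon_{\rm c}$ is small enough, Algorithm 1 satisfies*
$$V^*(s_0)-\max_{t\le T}\mathbb E[V^{\pi_t}(s_0)]\ge c\,\mathcal B/2.$$

The actor error in [1] does not depend on the transition kernel. Hence the truncation term in their Theorem 2.2 cannot be replaced by anything of smaller order than $\mathcal B$.

*Bias-Variance Trade-Off.* By Theorem 2.2 (3), a worst-case asymptotic guarantee of $\epsilon<H$ requires $D\le\epsilon$, that is,
$$\delta\le\frac{\epsilon}{\gamma H(H-\epsilon)}.$$
For $\epsilon\le H/2$, truncation can therefore reduce the largest possible ratio by only a fraction $O(\epsilon/H^2)$.

### 2.5. Other Ways to Bound the IS Ratios

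A *weight rule* is any map $\pi(\cdot|s)\mapsto w_\pi(\cdot|s)$ with
$$0\le w_\pi\le\min(\pi,\bar\rho\pi_b).$$
Its IS weights $w_\pi/\pi_b$ exceed neither the true ratio nor $\bar\rho$. No continuity is required. The rule is *consistent* if $w_\pi(\cdot|s)=\pi(\cdot|s)$ whenever $\pi(\cdot|s)=\pi_b(\cdot|s)$. Each rule defines a critic through the first two equations in (1), and hence an exact iteration.

**Theorem 2.3.** *Consider the exact iteration from the uniform policy.*

1. *Let $H\ge300$, $0<\delta H\le1/2$ and $\beta\ge40\log(4/\delta)/(\delta H)$. For every consistent rule in the three-action setting above, there is a three-state MDP with*
$$V^*(s_0)-V^{\pi_t}(s_0)\ge c\min(H,\delta H^3)\qquad\text{for all }t\ge0,$$
*where $c>0$ is absolute.*
2. *The rule $w_\pi=(1-\delta)\pi$ gives $\limsup_t\|V^*-V^{\pi_t}\|_\infty\le D\le\delta H^2$ for every MDP and every $\beta>0$.*

The critic in part (2) is $Q^\pi_{\gamma'}$, the $Q$-function for discount $\gamma'$. By (2),
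$$Q^\pi_{\gamma'}\le Q^{\bar\rho,\pi}\le Q^\pi.$$
So truncation is at least as accurate in every entry and for every policy. Nevertheless, for large $\beta$ and $\delta H^2\le1$, its worst-case loss is larger by a factor of order $H$.

## 3. Proof Sketch of Our Main Results

Throughout, $q_t$ and $v_t$ denote the solution of (1) for $\pi_t$.

### 3.1. Proof Sketch of Theorem 2.1

Let
$$u_t=\langle\pi_t,q_t\rangle,\qquad k_t=\mathrm{KL}(\pi_t\|\pi_{t+1}),\qquad \epsilon_t=\|Q_{t+1}-q_t\|_\infty.$$
A bar denotes the average over $0\le t<T$.

#### 3.1.1. Analysis of the Actor

We compare $V^*$ with the critic's own values, which never overestimate.

**Proposition 3.1.** *We have $0\le u_t\le V^{\pi_t}$, $\ \bar u\le V^{\pi_T}+2H\bar\epsilon$, and*
$$V^*-\bar u\le D+H\Big(\frac{\log|\mathcal A|}{\beta T}+\frac{\|\bar k\|_\infty}\beta+2\bar\epsilon\Big).$$

#### 3.1.2. Combining the Actor and the Critic

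It remains to bound the movement $k_t$. The truncation error is itself a value function, for a reward of size at most $\delta H$. We compare it under consecutive policies by a change of measure on entire trajectories.

**Proposition 3.2.** *For every $t$,*
$$k_t/\beta\le V^{\pi_{t+1}}-V^{\pi_t}+\min(2\beta\Delta^2,\Delta)+2H\epsilon_t.$$

Averaging over $t$ gives
$$\|\bar k\|_\infty/\beta\le H/T+\min(2\beta\Delta^2,\Delta)+2H\bar\epsilon.$$
Substituting into Proposition 3.1 proves Theorem 2.1, since $2H^2+4H\le6H^2$.

### 3.2. Proof Sketch of Theorems 2.2 and 2.3

Here $\gamma\ge1/2$ and the iteration is exact. A simple example gives the static bias.

**Proposition 3.3.** *For every $D'\in(0,D)$, there is a four-state MDP on which, from the uniform policy, the loss at $s_0$ is always at least $2D'/3$ and has limit inferior at least $D'$.*

#### 3.2.1. From Oscillation to Bias

Take an MDP with rewards at most $1/2$, which we call the *core*. Attach a state $s_0$ that cannot be reached from the core, with $\pi_0(\cdot|s_0)$ uniform. At $s_0$, actions 2 and 3 pay $1/2$ and lead into the core. Action 1 pays $1/2+b$ and stays at $s_0$, so it is optimal for $b>0$.

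Let $\nu_t$ be $\pi_t(\cdot|s_0)$ conditioned on $\{2,3\}$. Neither $\nu_t$ nor the critic's values for these two actions depend on $b$. If the values oscillate, $\nu_t$ lags behind them. This lowers the estimated value of $s_0$, and with it the estimated value of staying there.

**Proposition 3.4.** *Consider any weight rule. Suppose that, for some $\ell>0$ and all $t,T$,*
$$\text{(i)}\ \ \min_{a\in\{2,3\}}q_t(s_0,a)\ge H\Big(\frac12-\frac\ell4\Big),\qquad\text{(ii)}\ \ \sum_{t<T}\mathrm{KL}(\nu_t\|\nu_{t+1})\ge\beta\ell T-\log2.$$
*Take $b=\min(\ell,1)/32$. Then $\pi_t(1|s_0)\le1/2$ for all $t$. Every policy with $\pi(1|s_0)\le1/2$ has loss at least $H\min(\ell,1)/64$ at $s_0$.*

#### 3.2.2. Producing the Oscillation

For large stepsizes, one state suffices to produce an orbit of period two.

**Proposition 3.5.** *Let $H\ge300$ and $0<\delta H\le1/2$. In each of the following cases, there is a two-state core for which (i) and (ii) hold with some $\ell\ge\Delta/680$.*

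- *(a) The rule is consistent and $\beta\ge40\log(4/\delta)/(\delta H)$. Here $\pi_0$ is uniform.*
- *(b) The rule is truncation and $\beta\Delta\ge40$. Here $\pi_0$ is admissible.*

For small stepsizes, we use a ring of six states that carries a rotating wave.

**Proposition 3.6.** *There are absolute constants $H_0,c_2>0$ with the following property. If $H\ge H_0$, $0<\delta H\le1/H_0$ and $\beta\Delta\le40$, then there are a seven-state core and an admissible $\pi_0$ for which, under truncation, (ii) holds with $\ell=c_2\beta\Delta^2$. Condition (i) also holds if $H\ell\ge2D$.*

Appendix B.5 combines these examples and shows how to start them from the uniform policy.

## 4. Conclusion and Future Work

The truncation bias of off-policy NAC has a static part of order $\delta H^2$ and a dynamic part that grows with the stepsize up to order $\delta H^3$. Both parts are attained in the worst case.

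Two questions remain. In the window $1/(\delta H^3)<\beta<20\log(8/\delta)$, which is empty for small $\delta$, our tight examples use an admissible but nonuniform initial policy. We have not determined whether the uniform policy does better there. Also, Theorem 2.3 does not cover rules that move the removed mass to other actions, as the fixed point of V-trace does.

## Appendix A. The Upper Bound

The actor update implies, for every policy $\pi$,
$$\beta\langle\pi-\pi_t,Q_{t+1}\rangle=\Big\langle\pi-\pi_t,\log\frac{\pi_{t+1}}{\pi_t}\Big\rangle=\mathrm{KL}(\pi\|\pi_t)-\mathrm{KL}(\pi\|\pi_{t+1})+k_t.\tag{4}$$
Replacing $Q_{t+1}$ by $q_t$ changes the first inner product by at most $2\epsilon_t$.

### A.1. Proof of Proposition 3.1

The Neumann series for (1) shows that $q_t\ge0$. Hence (2) gives $0\le(1-\delta)u_t\le v_t\le u_t$, and so
$$R+\gamma'Pu_t\le q_t\le R+\gamma Pu_t.\tag{5}$$
The upper inequality yields $(I-\gamma P^{\pi_t})u_t\le R^{\pi_t}$. The inverse of this matrix is nonnegative, so $u_t\le V^{\pi_t}$.

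Average (4) with $\pi=\pi_T$. The right side becomes $\mathrm{KL}(\pi_T\|\pi_0)/T+\bar k\ge0$. Using (5),
$$\bar u\le\langle\pi_T,\bar q\rangle+2\bar\epsilon\le R^{\pi_T}+\gamma P^{\pi_T}\bar u+2\bar\epsilon.$$
It follows that $\bar u\le V^{\pi_T}+2H\bar\epsilon$.

Now average (4) with $\pi=\pi^*$, and let $\zeta=\log|\mathcal A|/(\beta T)+\|\bar k\|_\infty/\beta+2\bar\epsilon$. Admissibility and (5) give
$$\bar u\ge\langle\pi^*,\bar q\rangle-\zeta\ge R^{\pi^*}+\gamma'P^{\pi^*}\bar u-\zeta.$$
Therefore
$$\bar u\ge\sum_{j\ge0}(\gamma'P^{\pi^*})^jR^{\pi^*}-H'\zeta\ge V^*-\sum_{j\ge0}\big(\gamma^j-(\gamma')^j\big)-H\zeta=V^*-D-H\zeta.\qquad\square$$

### A.2. Proof of Proposition 3.2

Fix $t$ and let $h=\gamma P(u_t-v_t)$, so that $0\le h\le\delta H$. Since $q_t=R-h+\gamma Pu_t$, the function $q_t$ is the ordinary $Q$-function of $\pi_t$ for the reward $R-h$. Let $W^\pi\in[0,\Delta]$ be the value of a policy $\pi$ for this fixed reward $h$. Put
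$$N=(I-\gamma P^{\pi_{t+1}})^{-1},\qquad \mathcal K=N\,\mathrm{KL}(\pi_{t+1}\|\pi_t).$$
The performance difference lemma [19] for the reward $R-h$, followed by (4) with $\pi=\pi_{t+1}$, gives
$$(V^{\pi_{t+1}}-W^{\pi_{t+1}})-(V^{\pi_t}-W^{\pi_t})=N\langle\pi_{t+1}-\pi_t,q_t\rangle\ge\frac{k_t+\mathcal K}\beta-2H\epsilon_t,$$
where we used $Nk_t\ge k_t$. It thus suffices to show that
$$W^{\pi_t}-W^{\pi_{t+1}}\le\mathcal K/\beta+\min(2\beta\Delta^2,\Delta).$$
The bound with $\Delta$ is immediate.

For the other bound, fix a starting state $s$. Let $J\ge1$ be an independent random length with $\Pr(J>j)=\gamma^j$. Let $\mathsf p$ and $\mathsf p'$ be the laws of $(S_j,A_j)_{j<J}$ under $\pi_t$ and $\pi_{t+1}$. The chain rule gives $\mathrm{KL}(\mathsf p'\|\mathsf p)=\mathcal K(s)$.

The variable $X=\sum_{j<J}h(S_j,A_j)$ has means $W^{\pi_t}(s)$ and $W^{\pi_{t+1}}(s)$ under these laws. Under either law, its second moment is at most $(\delta H)^2\,\mathbb EJ^2\le2\Delta^2$. By Cauchy–Schwarz and the inequality $\sum(\sqrt{\mathsf p}-\sqrt{\mathsf p'})^2\le\mathrm{KL}(\mathsf p'\|\mathsf p)$,
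$$W^{\pi_t}(s)-W^{\pi_{t+1}}(s)\le\sqrt{\mathcal K(s)}\,\Big(\sum X^2(\sqrt{\mathsf p}+\sqrt{\mathsf p'})^2\Big)^{1/2}\le\sqrt{8\Delta^2\mathcal K(s)}\le\frac{\mathcal K(s)}\beta+2\beta\Delta^2.\qquad\square$$

## Appendix B. The Lower Bounds

A *sink with reward $r$* is an absorbing state at which all three actions pay $r$. Its policy starts uniform and stays uniform. Under a consistent rule, its value is therefore $v_t=Hr$. For $m\in[0,1]$, define the increasing function
$$U(m)=\frac m{2(1-\gamma m)}=\frac H2-\frac{H(1-m)}{2(1-\gamma m)}.\tag{6}$$
It solves $U=m(\frac12+\gamma U)$.

### B.1. Proof of Proposition 3.3

Choose $r$ with $Hr=H-D'>H'$. The MDP has states $s_0,s_1$ and two sinks.

- At both $s_0$ and $s_1$, action 1 pays $1$ and leads to $s_1$.
- At $s_1$, actions 2 and 3 pay $0$ and lead to a sink with reward $0$.
- At $s_0$, actions 2 and 3 pay $r$ and lead to a sink with reward $r$.

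Since $w_\pi(1|s_1)\le1-\delta$, we have $q_t(s_1,1)\le1+\gamma'q_t(s_1,1)$. Hence
$$q_t(s_0,1)=q_t(s_1,1)\le H'<Hr=q_t(s_0,2)=q_t(s_0,3).$$
So $\pi_t(1|s_0)$ decreases from $1/3$ to $0$. Because $V^*(s_0)=H$, the loss is at least $(1-\pi_t(1|s_0))D'$. $\square$

### B.2. Proof of Proposition 3.4

Let $\sigma_t=\pi_t(1|s_0)$, and let $y_t$ be the mean of $q_t(s_0,\cdot)$ under $\nu_t$. Since $w_\pi\le\pi$ and $q_t\ge0$,
$$q_t(s_0,1)\le\tfrac12+b+\gamma\big[\sigma_tq_t(s_0,1)+(1-\sigma_t)y_t\big].$$
Rearranging and using (i),
$$(1-\gamma\sigma_t)\big(q_t(s_0,1)-y_t\big)\le\tfrac12+b-y_t/H\le\ell/2.$$
Thus $q_t(s_0,1)-y_t\le\ell$ whenever $\sigma_t\le1/2$.

The log-odds $\Lambda_t=\log\frac{\sigma_t}{1-\sigma_t}$ satisfy $\Lambda_0=-\log2$ and
$$\begin{aligned}\Lambda_{t+1}-\Lambda_t&=\beta q_t(s_0,1)-\log\sum_{a=2,3}\nu_t(a)e^{\beta q_t(s_0,a)}\\&=\beta\big(q_t(s_0,1)-y_t\big)-\mathrm{KL}(\nu_t\|\nu_{t+1}).\end{aligned}$$
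If $\sigma_t\le1/2$ for all $t<T$, then (ii) gives $\Lambda_T\le0$. The first claim follows by induction.

We have $V^*(s_0)=H(\frac12+b)$. A policy with $\pi(1|s_0)\le1/2$ takes action 1 at $s_0$ at most once in expectation, so its value is at most $H/2+b$. Its loss is at least $(H-1)b\ge Hb/2$. $\square$

### B.3. Proof of Proposition 3.5

The core consists of a state $s_1$ and a sink of value $V_\bot$. At $s_1$, every action pays $1/2$. Action 1 stays at $s_1$. Actions 2 and 3 move to the sink with probability $\theta$ and otherwise stay. At $s_0$, action 2 leads to $s_1$ and action 3 leads to the sink.

We choose $\theta$ and $V_\bot$ so that the policy at $s_1$ alternates between
$$\pi_\pm=(1-p_\pm,\ p_\pm/2,\ p_\pm/2),$$
starting from $\pi_+$. Take $p_-=\delta/2$. In case (a), take $p_+=2/3$ and $\theta_{\max}=1/H$. In case (b), take $p_+=\delta$ and $\theta_{\max}=1$.

*The two values.* Let $m_\pm$ be the total mass of $w_{\pi_\pm}$, and let $m'_\pm\le p_\pm$ be its mass on $\{2,3\}$. In both cases $m_+=1$ and $m_-\le1-\delta/2$. With $U_\pm=U(m_\pm)$, (6) gives
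$$U_+=H/2,\qquad U_+-U_-\ge\frac{\Delta}{4(1+\delta H/2)}\ge\frac\Delta5.$$
Under $\pi_\pm$, the value $v_\pm$ of $s_1$ solves
$$v_\pm=m_\pm(\tfrac12+\gamma v_\pm)-m'_\pm\gamma\theta(v_\pm-V_\bot).$$
Equivalently,
$$v_\pm-V_\bot=\frac{U_\pm-V_\bot}{L_\pm},\qquad L_\pm=1+\frac{m'_\pm\gamma\theta}{1-\gamma m_\pm}.$$
For $\theta\in[0,\theta_{\max}]$ we have $L_\pm\in[1,2]$. Set
$$d=\frac{U_+-U_-}{L_++L_-}\ge\frac\Delta{20},\qquad V_\bot=U_+-L_+d=U_-+L_-d.$$
Then $v_\pm=V_\bot\pm d$. The sink's reward $V_\bot/H$ lies in $(0,1/2)$.

*Closing the cycle.* Under $\pi_\pm$, the log-odds of $\{2,3\}$ at $s_1$ change by $\mp\beta\gamma\theta d$. So the policy alternates provided that
$$\beta\gamma\theta d=G:=\log\frac{p_+(1-p_-)}{p_-(1-p_+)}.$$
We have $0<G\le\log(4/\delta)$ in case (a) and $0<G\le1$ in case (b). The left side is continuous in $\theta$ and vanishes at $0$. At $\theta_{\max}$, it is at least $\beta\theta_{\max}\Delta/40\ge G$. A suitable $\theta>0$ therefore exists.

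Action 1 is the unique optimal action at $s_1$ and has initial probability at least $1/3$. Hence $\pi_0$ is admissible.

*Conditions (i) and (ii).* The log-odds of $\nu_t$ alternate between $0$ and $Z=\beta\gamma d\ge\beta\Delta/40\ge1$. For even $t$, convexity gives
$$\mathrm{KL}(\nu_t\|\nu_{t+1})=\log\cosh(Z/2)\ge Z\log\cosh(1/2)\ge0.12\,Z.$$
Thus (ii) holds with $\ell=\gamma d/17\ge\Delta/680$. For $a\in\{2,3\}$,
$$q_t(s_0,a)\ge\tfrac12+\gamma U_-=\tfrac H2-\gamma(U_+-U_-)\ge\tfrac H2-68\,\ell.$$
Since $H\ge300$, (i) follows. $\square$

### B.4. Proof of Proposition 3.6

Index $\mathbb R^6$ by $\mathbb Z_6$, and let $|\cdot|$ be the Euclidean norm. Define
$$(\Sigma x)(i)=x(i+1),\qquad\varphi(x)(i)=e^{x(i)}-1,\qquad M_\kappa=(I-\kappa\Sigma^{-1})(3I-2\Sigma)^{-1}.$$
The next lemma is proved in Appendix C.

**Lemma B.1.** *There are absolute constants $\kappa\in(4/5,9/10)$ and $\varepsilon_0,c_1\in(0,1)$, and a vector $x_0$ with $|x_0|\le1/4$, such that the following holds. Let $0<\eta\le\varepsilon_0$. Suppose that a sequence starting at $x_0$ satisfies*
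$$|x_{t+1}-x_t+\eta M_\kappa\varphi(x_t)|\le\eta\varepsilon_0|x_t|\qquad\text{whenever }|x_t|\le1/4.\tag{7}$$
*Then $|x_t|\le1/4$ for all $t$, and for all $T$,*
$$\sum_{t<T}\big(x_{t+1}(0)-x_t(0)\big)^2\ge c_1\eta^2T-1.$$

*The core.* Take six ring states and a sink of value $V_\bot=U(1-\delta/2)$. All actions on the ring pay $1/2$. Within the ring, action 1 has transition matrix $P_1$, and actions 2 and 3 both have $P_2$, where
$$P_1=I-\frac2H(I-\Sigma),\qquad P_2=(1-\theta)P_1+\theta\kappa\Sigma^{-1}.$$
The missing probability $\theta(1-\kappa)$ leads to the sink. The parameter $\theta\in(0,1]$ is chosen below. At $s_0$, actions 2 and 3 copy actions 2 and 1, respectively, of ring state $0$.

Let $p_t(i)$ be the total probability of actions 2 and 3 at ring state $i$, split equally between them. Put
$$x_t(i)=\log\frac{p_t(i)}{1-p_t(i)}-\log\frac{\delta/2}{1-\delta/2},$$
and start from the vector $x_0$ of the lemma. Whenever $|x_t|\le1/4$, we have $\delta/4\le p_t(i)<\delta$, so only action 1 is truncated. Action 1 is the unique optimal action on the ring, so $\pi_0$ is admissible.

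*The dynamics.* Suppose $|x_t|\le1/4$. Put $q_\star=\frac12+\gamma V_\bot$, so that $V_\bot=(1-\delta/2)q_\star$ and $q_\star\ge2H/5$. On the ring, let $d_t=v_t-V_\bot$. Then
$$q_t(\cdot,j)=q_\star+\gamma P_jd_t\quad(j=1,2),\qquad v_t(i)=(1-\delta)q_t(i,1)+p_t(i)q_t(i,2).$$
Eliminating $q_t$ gives
$$H\big[I-\gamma(1-\delta)P_1-\gamma\,\mathrm{diag}(p_t)P_2\big]d_t=d_\star\Big(\frac{2p_t}\delta-1\Big),\qquad d_\star=\frac{\delta q_\star H}2\ge\frac\Delta5.$$
Let $\varepsilon=1/H+\delta H$. With absolute constants in the $O(\cdot)$ terms:

- The matrix on the left is $I+2\gamma(I-\Sigma)+O(\delta H)=3I-2\Sigma+O(\varepsilon)$.
- Each coordinate satisfies $2p_t(i)/\delta-1=(1+O(\delta))\,\varphi(x_t)(i)$.
- $P_2-P_1=-\theta\,(I-\kappa\Sigma^{-1}+O(1/H))$.

The actor update is $x_{t+1}=x_t+\beta\gamma(P_2-P_1)d_t$. Since $3I-2\Sigma$ is invertible,
$$x_{t+1}=x_t-\eta M_\kappa\varphi(x_t)+O(\eta\varepsilon|x_t|),\qquad\eta=\theta\beta\gamma d_\star.$$
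For $H_0$ large enough, this implies (7). Choose $\theta$ so that $\eta=\min(\varepsilon_0,\beta\gamma d_\star)$. As $\beta\Delta\le40$, we have $\eta\ge\varepsilon_0\beta\Delta/40$.

*Condition (ii).* The log-odds of $\nu_t$ equal $x_t(0)-x_0(0)\in[-\frac12,\frac12]$. On this interval, the second derivative of $z\mapsto\log(1+e^z)$ is at least $1/5$. Taylor's theorem and Lemma B.1 give
$$\sum_{t<T}\mathrm{KL}(\nu_t\|\nu_{t+1})\ge\frac1{10}\sum_{t<T}\big(x_{t+1}(0)-x_t(0)\big)^2\ge\frac{c_1\eta^2T-1}{10}.$$
This proves (ii) with $c_2=c_1\varepsilon_0^2/16000$.

*Condition (i).* Let $v_{\min}$ be the minimum of $v_t$ over the core. If it is attained on the ring, then $v_{\min}\ge(1-\delta)(\frac12+\gamma v_{\min})$. Otherwise $v_{\min}=V_\bot$. In either case $v_{\min}\ge U(1-\delta)$. Hence, for $a\in\{2,3\}$,
$$q_t(s_0,a)\ge\tfrac12+\gamma U(1-\delta)=\frac{H-D}2.$$
This gives (i) when $H\ell\ge2D$. $\square$

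### B.5. Proof of Theorem 2.2

Part (3) is Proposition 3.3.

*Part (1).* Let
$$\mathcal B_1=\min(H,\Delta),\qquad\mathcal B_2=H\min(1,\Delta,\beta\Delta^2),$$
so that $\mathcal B\le\mathcal B_1+\mathcal B_2$. Since $\gamma\ge1/2$, we have $D\ge\mathcal B_1/4$. Proposition 3.3 with $D'=3D/4$ gives loss at least $\mathcal B_1/8$ from the uniform policy.

We may therefore assume that $\mathcal B_2\ge C_0\mathcal B_1$, for a large absolute constant $C_0$. This forces
$$\mathcal B_1=\Delta,\qquad\delta H\le1/C_0,\qquad H\ge C_0,\qquad H\beta\Delta^2\ge C_0\Delta.$$
If $\beta\Delta\ge40$, apply Proposition 3.5(b). Otherwise apply Proposition 3.6, noting that $H\ell\ge c_2C_0\Delta\ge2D$. In both cases Proposition 3.4 gives loss at least $c_3\mathcal B_2$, on at most eight states. The constant $c_3>0$ is absolute and does not depend on $C_0$.

*Part (2).* We may again assume $\mathcal B_2\ge C_0\mathcal B_1$, enlarging $C_0$ as needed. This excludes $\beta\le1/(\delta H^3)$, so $\beta\ge20\log(8/\delta)$. We arrange for the first actor step to produce the initial policy of part (1).

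Let $\tilde\gamma=2\gamma-1$, whose horizon is $H/2$. Passing to $\tilde\gamma$ divides $\mathcal B_2$ by at most $32$ and does not increase $\mathcal B_1$. The construction above therefore gives, for $\tilde\gamma$, an MDP $(\tilde R,\tilde P)$ with iterates $\tilde\pi_t$ and loss at least $c_3\mathcal B_2/32$. Its rewards lie within $1/32$ of $1/2$, and every entry of $\tilde\pi_0$ is at least $\delta/8$.

Build an MDP with discount $\gamma$ by adding a state $g$ and three sinks.

- At $g$, action 1 pays $r_g=1/(3(1-\delta))$ and leads to a sink with reward $r_g$. Actions 2 and 3 pay $0$ and lead to a sink with reward $0$.
- Each old pair $(s,a)$ pays $\tilde R(s,a)-\frac13$ and follows $\tilde P$ with probability $\tilde\gamma/\gamma$. Otherwise, it moves to $g$ with conditional probability $f(s,a)$, and to a sink with reward $\frac13$ with conditional probability $1-f(s,a)$.

Since $q_t(g,\cdot)=(Hr_g,0,0)$, we have $v_0(g)=Hr_g/3$. For $t\ge1$, the bound on $\beta$ gives $\pi_t(1|g)\ge1-\delta$, so truncation makes $v_t(g)$ exactly $H/3$.

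Note that $\gamma-\tilde\gamma=1/H$. On the old states, the critic therefore solves the equations of the old MDP for all $t\ge1$. At $t=0$, it solves them with the reward $\tilde R-\Gamma f$, where $\Gamma=(1-r_g)/3\ge1/5$. Define
$$A(s,a)=\frac1\beta\Big(\log\tilde\pi_0(a|s)-\frac13\sum_{a'}\log\tilde\pi_0(a'|s)\Big),\qquad f=\frac{\tilde R-2/5-A}\Gamma.$$
We have $|A|\le1/20$, so $0\le f\le1$.

The effective reward at $t=0$ is $2/5+A$, whose mean under the uniform policy is $2/5$ at every old state. The uniform policy is not truncated. Hence $q_0-A$ is constant on the old states, and $\pi_1=\tilde\pi_0$ there. Consequently $\pi_t=\tilde\pi_{t-1}$ on the old states for $t\ge1$. In particular, $\pi_t(1|s_0)\le1/2$ for all $t\ge0$.

Finally, $H/3\le V^*(g)\le H/3+\delta H$. Writing $\tilde V$ for values in the old MDP, we obtain
$$V^*(s_0)\ge\tilde V^*(s_0),\qquad V^\pi(s_0)\le\tilde V^\pi(s_0)+\delta H\quad\text{for every }\pi.$$
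By the last claim of Proposition 3.4, every iterate has loss at least $c_3\mathcal B_2/32-\delta H$. Since $\delta H\le\Delta\le\mathcal B_2/C_0$, this is at least $c_3\mathcal B_2/64$ for large $C_0$. $\square$

### B.6. Proof of Corollary 2.2.1

Take the MDP constructed for Theorem 2.2 (1). Mix every transition with a small probability of jumping to a uniformly chosen state. Assumption 2.1 then holds.

At each state where $\pi_0$ is nonuniform, the optimal action was unique and had probability at least $1/3$. So $\pi_0$ remains admissible for a small enough perturbation.

The quantities $Q^{\bar\rho,\pi}$, $V^\pi$ and $V^*$ are continuous in $(P,\pi)$, and the actor update is continuous. We may thus fix a perturbation for which the exact iterates $\pi_0,\dots,\pi_T$ all have loss at least $3c\mathcal B/4$. By (3) and induction on $t$, the sampled iterates converge in probability to the exact ones as $\epsilon_{\rm c}\to0$. Values are bounded, so their expectations converge as well. $\square$

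### B.7. Proof of Theorem 2.3

Part (1) follows from Propositions 3.4 and 3.5(a).

For part (2), the iteration is exact natural policy gradient for the discount $\gamma'$. Theorem 2.1, applied with this discount and no truncation, gives $V^{\pi_t}_{\gamma'}\to V^*_{\gamma'}$. Every policy satisfies $V^\pi-D\le V^\pi_{\gamma'}\le V^\pi$. Therefore $\liminf_tV^{\pi_t}\ge V^*-D$. $\square$

## Appendix C. Proof of Lemma B.1

The matrix $M_\kappa$ is circulant, hence normal. Its eigenvalues are
$$\lambda_j=\frac{1-\kappa e^{-\mathrm ij\pi/3}}{3-2e^{\mathrm ij\pi/3}},\qquad j\in\mathbb Z_6,$$
with real parts
$$\operatorname{Re}\lambda_0=1-\kappa,\quad\operatorname{Re}\lambda_{\pm1}=\frac{4-5\kappa}{14},\quad\operatorname{Re}\lambda_{\pm2}=\frac{8+\kappa}{38},\quad\operatorname{Re}\lambda_3=\frac{1+\kappa}5.$$
For $\kappa\in[4/5,9/10]$, we also have $\|M_\kappa\|\le1/2$.

Let $E$ be the real invariant plane corresponding to $j=\pm1$. Every $y\in E$ satisfies $y(i+3)=-y(i)$. The matrix $M=M_{4/5}$ is invertible and has $\lambda_{\pm1}=\pm\mathrm i\sqrt3/5$. Thus it acts on $E$ as a quarter turn multiplied by $\sqrt3/5$.

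**Step 1: Stability at $\kappa=4/5$.** Consider $\dot x=-M\varphi(x)$ and the positive definite function
$$\Phi(x)=\sum_i\big(e^{x(i)}-1-x(i)\big).$$
Along solutions, $\dot\Phi=-\varphi(x)^\top M\varphi(x)\le0$, with equality exactly when $\varphi(x)\in E$.

Suppose that $\varphi(x)\in E$ along an entire solution. Then $\dot x\in E$, so
$$x(i)+x(i+3)=\log\big(1-\varphi(x)(i)^2\big)$$
is constant for every $i$. By continuity, $x$ is constant. Then $M\varphi(x)=0$, so $x=0$.

LaSalle's theorem [20, Corollary 4.1] states that the origin is asymptotically stable if $\Phi$ is positive definite, $\dot\Phi\le0$, and only the zero solution stays in $\{\dot\Phi=0\}$. We have verified these conditions.

**Step 2: The sequence stays small.** Let $r=10^{-5}$. By Step 1, there are $r_1\in(0,r/2)$ and $\tau>0$ such that every solution starting in $\{|x|\le r_1\}$ stays in $\{|x|\le r/2\}$, and lies in $\{|x|\le r_1/2\}$ from time $\tau$ on.

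Consider a sequence with $|x_0|\le r_1$ and $\eta\le\varepsilon_1\le1$ that satisfies
$$|x_{t+1}-x_t+\eta M\varphi(x_t)|\le\eta\varepsilon_1\qquad\text{whenever }|x_t|\le r.\tag{8}$$
By the discrete Gronwall inequality, during its first $\lceil\tau/\eta\rceil$ steps it is within $C\varepsilon_1$ of the solution from $x_0$, up to and including any first exit from the ball of radius $r$. Here $C$ is absolute. Fix $\varepsilon_1$ with $C\varepsilon_1\le r_1/2$. Then no exit occurs, and these steps end in the ball of radius $r_1$. Repeating the argument gives $|x_t|\le r$ for all $t$.

Now fix $\kappa\in(4/5,9/10)$ with $\|M_\kappa-M\|\le\min(\varepsilon_1,10^{-3})$, and put $\xi=(5\kappa-4)/14>0$. Choose positive $r_0\le r_1$ and $\varepsilon_0\le\min(r,\varepsilon_1)$ such that
$$2(4r_0+\varepsilon_0)\le\xi.$$
Take $x_0\in E$ with $|x_0|=r_0$. Then (7) implies (8), so $|x_t|\le r$ for all $t$.

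**Step 3: The sequence stays near $E$ and away from zero.** Write $x_t=y_t+z_t$, with $y_t\in E$ and $z_t\perp E$. We prove by induction that
$$|z_t|\le|y_t|/100,\qquad|y_t|\ge r_0.\tag{9}$$
Using (7), (9) and $|\varphi(x_t)-x_t|\le|x_t|^2$, we can write
$$x_{t+1}=(I-\eta M_\kappa)x_t+\eta e_t,\qquad|e_t|\le2(|x_t|+\varepsilon_0)|y_t|\le4r|y_t|.$$
On $E^\perp$, the eigenvalues of $M_\kappa$ have real part at least $1/10$. On $E$, they have real part $-\xi$. Hence
$$|z_{t+1}|\le(1-\eta/20)|z_t|+\eta|e_t|,\qquad|y_{t+1}|\ge(1+\eta\xi)|y_t|-\eta|e_t|.$$
It follows that
$$100|z_{t+1}|\le(1-\eta/20+400r\eta)|y_t|\le(1-4r\eta)|y_t|\le|y_{t+1}|.$$
If $|y_t|\le2r_0$, then $|e_t|\le\xi|y_t|$, so $|y_{t+1}|\ge|y_t|\ge r_0$. Otherwise $|y_{t+1}|\ge|y_t|/2\ge r_0$. This proves (9).

**Step 4: The sequence rotates.** By (9) and the choice of $\kappa$,
$$|x_{t+1}-x_t+\eta My_t|\le\eta\Big(10^{-3}+\frac1{200}+4r\Big)|y_t|\le\frac{\eta|y_t|}{100}.\tag{10}$$
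The projection of the zeroth coordinate vector onto $E$ has length $1/\sqrt3$. Let $\vartheta_t$ be the angle of $y_t$ measured from this projection. Then
$$|(My_t)(0)|=\tfrac15|y_t|\,|\sin\vartheta_t|.$$
By (10), whenever $|\sin\vartheta_t|\ge1/2$ we have
$$|x_{t+1}(0)-x_t(0)|\ge0.09\,\eta r_0.$$

Projecting (10) onto $E$ shows that $\vartheta_t$ always moves in the same direction, by between $\eta/4$ and $\eta/2$ per step. Any block of $\lceil26/\eta\rceil$ consecutive indices therefore covers a full turn. It thus crosses an entire arc of length $2\pi/3$ on which $|\sin\vartheta|\ge1/2$, and at least $4/\eta$ of its indices fall in that arc. Each block has length at most $27/\eta$, so
$$\sum_{t<T}\big(x_{t+1}(0)-x_t(0)\big)^2\ge\Big\lfloor\frac{\eta T}{27}\Big\rfloor\frac4\eta\,(0.09\,\eta r_0)^2\ge\frac{r_0^2}{1000}\,\eta^2T-1.$$
The lemma follows with $c_1=r_0^2/1000$. $\square$
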